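# Inertia Beyond 1/3 for a Projection Method with Armijo Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial projection method of Shehu and Iyiola is known to converge when the inertial factor is below $1/3$. We show that for gradients of convex functions this barrier is passed in every finite dimension $d$, with no change to the method and no Lipschitz assumption. The gain is at least of order $\sigma^2/(d\log(d+1))^4$, where $\sigma$ is the Armijo constant. Cycles on smooth strongly convex functions show that for $d\ge2$ it is at most of order $\min\{\sigma^2,d^{-2/3}\}$. Thus the order in $\sigma$ is exact, and $1/3$ is the best dimension-free bound even for convex minimization.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:C\to H$ be continuous. The problem VI$(F,C)$ asks for $x\in C$ with
$$\langle F(x),y-x\rangle\ge0\qquad\forall y\in C. \tag{1}$$
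Its solution set is written SOL. If $C=H$ and $F=\nabla f$ with $f$ convex, then SOL is the set of minimizers of $f$.

The hyperplane projection methods of [12, 16] solve (1) without a Lipschitz constant. In [15], Shehu and Iyiola studied an inertial version. For $C=H$ it reads: $x_0=x_1\in H$,
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=w_n-\eta_nF(w_n),\\ x_{n+1}=P_{C_n}(w_n),\quad C_n=\{x:\langle F(y_n),x-y_n\rangle\le0\},\end{cases} \tag{2}$$
where $\eta_n$ comes from an Armijo search with constant $\sigma$ and reduction factor $\gamma$. They obtained weak convergence when $F$ is monotone and uniformly continuous on bounded sets, and $\{\alpha_n\}$ is nondecreasing with $\alpha_n\le\alpha<1/3$. They left the enlargement of this range for future work.

The number $1/3$ goes back to the inertial proximal method of Alvarez and Attouch [3]. Larger factors are possible if the step is under-relaxed [4, 14]. For gradients they are also possible if the step-sizes obey a monotonicity condition [2, 5]. Neither device is present in (2), whose line search starts afresh at each iteration. For general monotone mappings, the familiar rotation example rules out any larger factor.

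**Example 1.1.** Let $H=\mathbb C$, $\alpha_n=\alpha\in(1/3,1)$, and $F(x)=i\omega x$, where $\omega=2\alpha\sin h$ and $\cos h=(1-\alpha)/(2\alpha)$. Then $\eta_n=1$ and $x_{n+1}=w_n/(1+i\omega)$. One characteristic root of this recurrence is $e^{-ih}$, and the other has modulus below $1$. So $\{x_n\}$ diverges whenever $x_0=x_1\neq0$.

This suggests a question: is rotation the only obstruction? That is, how much inertia does (2) tolerate when $F$ is a gradient?

Let $\alpha^*(d,\sigma,\gamma)$ be the supremum of the $\alpha<1$ with the following property. For every convex $C^1$ function on $\mathbb R^d$ having a minimizer, every starting point and every nondecreasing $\{\alpha_n\}\subset[0,\alpha]$, method (2) stops at a minimizer or converges to one. We prove that there are absolute constants $c,K>0$ such that, for $d\ge2$ and all $\sigma,\gamma\in(0,1)$,
$$\boxed{\ \frac{c\,\sigma^2}{(d\log(d+1))^4}\ \le\ \alpha^*(d,\sigma,\gamma)-\frac13\ \le\ K\min\{\sigma^2,\ d^{-2/3}\}.\ } \tag{3}$$
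So the admissible inertia is governed by the dimension and the Armijo constant, neither of which appears in the condition of [15].

The lower bound rests on a geometric estimate. Its closest predecessors are the length bounds for steepest descent and self-contracted curves [6, 9, 13]. Those bounds concern descending trajectories, and their constants are at least exponential in $d$. In (2) the function values need not decrease. We bound the quadratic variation instead of the length, for an arbitrary ordering of the values and with a constant polynomial in $d$.

Section 2 contains the geometric estimate, and Section 3 states the method and the new parameter range. The lower bound in (3) is proved in Section 4 and the upper bounds in Section 5. Section 6 has closing remarks.

## 2 Preliminaries

The letters $c,K$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We put $B_d:=(d\log(d+1))^2$.

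**Definition 2.1.** Let $p_1,\dots,p_N\in\mathbb R^d$.

(a) The *quadratic variation* $V(p_1,\dots,p_N)$ is the maximum of $\sum_k\|p_{n_{k+1}}-p_{n_k}\|^2$ over all partitions $1=n_0<\dots<n_m=N$. Its square root is a seminorm.

(b) Let levels $\ell_n\in\mathbb R$, costs $\mu_n\ge0$ and a number $A\ge1$ be given, and write $\mu[a,b]=\sum_{n=a}^b\mu_n$. The sequence is *admissible* if the following hold for all $a\le b$ and all $i,j$.

- **(H1)** If $\ell_a\le\ell_n$ for $a\le n<b$, then $\|p_b-p_a\|^2\le\mu[a,b]$.
- **(H2)** If $\max\{\ell_i,\ell_j\}\le\ell_n$ for $a\le n<b$, then
$$\sum_{n=a}^{b-1}|\langle p_{n+1}-p_n,p_i-p_j\rangle|\le\mu[a,b]+A\big(\|p_a-p_i\|^2+\|p_a-p_j\|^2\big).$$

In the next two lemmas we assume $V(p_1,\dots,p_N)=1$ and use the standard time change $t_n:=V(p_1,\dots,p_n)$. Then $0=t_1\le\dots\le t_N=1$ and
$$\|p_b-p_a\|^2\le t_b-t_a\qquad(a\le b). \tag{4}$$
For a real interval $I$ we write $n\in I$ when $t_n\in I$. A *chord* of $I$ is a vector $p_i-p_j$ with $i,j\in I$, and $\operatorname{osc}(I)$ is the largest norm of a chord (zero if there is none). We also put
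$$\mu(I)=\sum_{n\in I}\mu_n,\qquad T(I,D)=\sum_{n,\,n+1\in I}|\langle p_{n+1}-p_n,D\rangle|,$$
$$J(t,h)=[t-h,t+h],\qquad W_\Lambda(t,h)=[t-h-\Lambda h,\ t-h).$$

**Lemma 2.2.** *Let (H1) hold. Let $J\subset I$ be closed intervals with the same right endpoint, with $\operatorname{osc}(J)>0$ and $\mu(I)\le\operatorname{osc}(J)^2/64$. Then there are $i<j$ in $J$ such that $\|p_i-p_j\|\ge\operatorname{osc}(J)/2$, $\ell_j<\ell_i$, and $\ell_i<\ell_n$ for all $n<i$ in $I$.*

*Proof.* Call $n\in I$ a record if $\ell_n$ is strictly below all earlier levels in $I$, and put $s=\sqrt{\mu(I)}$. Let $a$ be a record. By (H1), all points from $a$ up to and including the next record (or to the end of $I$) lie within $s$ of $p_a$.

Since $\operatorname{osc}(J)>2s$, the interval $J$ contains a record. Every point of $J$ is then within $2s$ of a record in $J$. So the records in $J$ have diameter at least $\operatorname{osc}(J)-4s\ge\operatorname{osc}(J)/2$. ∎

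The dimension enters only through the next lemma. Its proof uses the trace argument behind Welch's bound [17].

**Lemma 2.3.** *Let $\Lambda,k\ge1$ and $\rho,\beta>0$. Let $h$ range over a finite subset of $(0,1/\Lambda]$, any two elements of which differ by a factor of at least $2^k$. For each $h$ let $E_h\subset[0,1]$ be measurable. For $t\in E_h$ let $D=D(t,h)$ be a chord of $J(t,h)$, measurable in $t$, with*
$$\|D\|^2\ge\rho h,\qquad T(W_\Lambda(t,h),D)\le\beta\rho\Lambda h.$$
*Then*
$$\sum_h|E_h|\le Kd\big(\log(1+\beta)+\Lambda^{-1}+2^{-k}\big).$$

*Proof.* Write $m=\sum_h|E_h|$, $e=D/\|D\|$ and $W=W_\Lambda(t,h)$. Primes refer to a second pair $(t',h')$. The matrix function
$$M(s)=\sum_h\int_{E_h}\frac{\mathbf 1_W(s)}{\Lambda h}\,ee^{\mathsf T}\,dt$$
vanishes outside $[-2,1]$, and $\int\operatorname{tr}M=m$. Since $(\operatorname{tr}M)^2\le d\operatorname{tr}(M^2)$, the Cauchy–Schwarz inequality gives
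$$m^2\le3d\sum_{h,h'}\int_{E_h}\int_{E_{h'}}\frac{|W\cap W'|}{\Lambda^2hh'}\langle e,e'\rangle^2\,dt'\,dt\le6dm\sup_{t,h}Q(t,h),$$
where
$$Q(t,h)=\frac1{\Lambda h}\sum_{h'\le h}\int|\langle e,e'\rangle|\,dt'.$$
The last integral is over the $t'\in E_{h'}$ with $W\cap W'\ne\emptyset$, and with $t'\le t$ if $h'=h$. We split it into two parts.

Suppose $J(t',h')\not\subset W$. As $W\cap W'\neq\emptyset$, we get $t-h-h'\le t'\le t-h+h'+\Lambda h'$. Such $t'$ have measure at most $3\Lambda h'$, and at most $2h$ if $h'=h$. They contribute at most $6\cdot2^{-k}+2/\Lambda$ to $Q$.

Suppose $J(t',h')\subset W$. Then $|\langle e,e'\rangle|\le T(J(t',h'),D)/(\rho\sqrt{hh'})$. Each term of $T(W,D)$ occurs here for a set of $t'$ of measure at most $2h'$. So the integral is at most $2\beta\Lambda\sqrt{hh'}$, and it is also at most $|W|=\Lambda h$. The contribution to $Q$ is at most
$$\sum_{i\ge0}\min\{1,2\beta2^{-i/2}\}\le K\log(1+\beta).\qquad∎$$

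**Lemma 2.4.** *An admissible sequence of diameter $R$ satisfies*
$$V(p_1,\dots,p_N)\le KB_d\big(R^2+\mu[1,N]\big),$$
*where $K$ depends only on $A$.*

*Proof.* Constants here may depend on $A$. By scaling we take $V=1$. Let $q\ge1$ be an integer, put $\theta=2^{-q}$, and suppose that
$$R^2+\mu[1,N]\le2^{-12}\theta. \tag{5}$$
We shall deduce $2^q\le Kd^2q^2$. This inequality fails for some $q$ with $2^q\le K'B_d$. For that $q$, (5) is false, and the lemma follows.

Let $G$ be the set of $t\in[0,1]$ such that $\mu(J(t,r))\le\theta r/256$ for all $r>0$. By the Hardy–Littlewood maximal inequality, $|[0,1]\setminus G|\le6\cdot256\,\mu[1,N]/\theta$. Hence $|G|\ge1/2$.

A *scale* is an integer power of $2$. A scale $h$ is *active at $t$* if $\operatorname{osc}(J(t,h))^2>\theta h$. By (4) and (5), only finitely many scales are ever active, and they are at most $1$. All choices below are made measurable by taking the first available one.

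**Step 1: few scales are active.** Let $h$ be active at $t\in G$, and put $I=W_1(t,h)\cup J(t,h)$. Then $\mu(I)\le\theta h/128$. Lemma 2.2 gives a chord $D$ of $J(t,h)$ with $\|D\|^2\ge\theta h/4$, whose ends lie below all levels in $W_1(t,h)$. By (H2) and (4), $T(W_1(t,h),D)\le7Ah$.

Lemma 2.3, with $\Lambda=k=1$, $\rho=\theta/4$ and $\beta=28A/\theta$, yields
$$\int_G\#\{\text{scales active at }t\}\,dt\le L:=Kdq.$$
So at most $4L$ scales are active at each point of a set $G'\subset G$ with $|G'|\ge1/4$.

**Step 2: a window with small oscillation.** Take a partition attaining $V=1$. Summing (4) shows that equality holds in (4) on each of its intervals. Let $t\in G'$ lie in a nondegenerate such interval $[t_a,t_b]$, and let $h$ be the scale with $h/2<t_b-t_a\le h$. Then $\operatorname{osc}(J(t,h))^2>h/2$. For $\Lambda\geq1$ put
$$I_\Lambda=W_\Lambda(t,h)\cup J(t,h)\subset J(t,2\Lambda h),\qquad\text{so that}\qquad\mu(I_\Lambda)\le\theta\Lambda h/128.$$
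Now let $\Lambda$ be the first of the numbers $\theta^{-1},2\theta^{-1},4\theta^{-1},\dots$ with
$$\operatorname{osc}(I_\Lambda)^2\le4\theta\Lambda h. \tag{6}$$
For each earlier number $\Lambda'$, the scale $2\Lambda'h$ is active at $t$. Hence $\Lambda$ takes at most $4L+1$ values on $G'$. From $h<2R^2$ and the minimality of $\Lambda$ we also get $\Lambda h\le2R^2/\theta\le1$.

Apply Lemma 2.2 to $J(t,h)\subset I_{1/\theta}$. It gives $i<j$ such that $D=p_i-p_j$ has $\|D\|^2\ge h/8$. We claim that $\ell_n>\ell_i$ for all $n<i$ in $I_\Lambda$.

Otherwise, let $n'$ be the last index before $i$ with $\ell_{n'}\le\ell_i$. It lies in $I_{2\Lambda'}\setminus I_{\Lambda'}$ for an earlier number $\Lambda'$. By (H1), $\|p_n-p_{n'}\|^2\le\theta\Lambda'h/64$ for $n'\le n\le i$. The indices of $I_{\Lambda'}$ from $i$ onwards lie in $J(t,h)$, whose oscillation is at most $\sqrt{2h}\le\sqrt{2\theta\Lambda'h}$. Therefore
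$$\operatorname{osc}(I_{\Lambda'})\le\big(\tfrac14+\sqrt2\big)\sqrt{\theta\Lambda'h}.$$
This contradicts the minimality of $\Lambda$ and proves the claim. Now (H2) and (6) give $T(W_\Lambda(t,h),D)\le9A\theta\Lambda h$.

**Step 3: conclusion.** On some subset of $G'$ of measure at least $1/(4q(4L+1))$, both $\Lambda$ and the residue of $\log_2h$ modulo $q$ are constant. Apply Lemma 2.3 on this subset, with $k=q$, $\rho=1/8$ and $\beta=72A\theta$. Since $\Lambda^{-1}\le\theta$, we obtain
$$\frac1{4q(4L+1)}\le Kd\theta,$$
which gives $2^q\le Kd^2q^2$. ∎

## 3 The Method

We work under the following conditions.

**Assumption 3.1.** $C=H=\mathbb R^d$ and $F=\nabla f$, where $f$ is convex, continuously differentiable and has a minimizer.

**Assumption 3.2.** For all $n$,
$$0\le\alpha_n\le\alpha_{n+1}\le\alpha:=\frac13+\frac{c_0\sigma^2}{B_d^2}.$$
Here $c_0>0$ is an absolute constant, fixed in Lemma 4.3 and small enough that $\alpha\le2/5$.

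**Algorithm 1** ([15], with $C=H$).

1. Fix $\sigma,\gamma\in(0,1)$ and $x_0=x_1$. Put $n=1$.
2. Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$. Stop if $F(w_n)=0$.
3. Let $\eta_n$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $y_n=w_n-\eta_nF(w_n)$ satisfies
$$\langle F(y_n),F(w_n)\rangle\ge\frac\sigma2\|F(w_n)\|^2. \tag{7}$$
4. Put $x_{n+1}=P_{C_n}(w_n)$, with $C_n$ as in (2). Increase $n$ by one and return to 2.

**Remark 3.3.** The feasible set in [15] is affine. That case reduces to $C=H$ when the half-space is taken inside $C$, as is needed to keep the iterates feasible. One replaces $f$ by $f|_C$, and $d$ is then $\dim C$.

The line search ends because $F$ is continuous. We write
$$v_n=x_n-x_{n-1},\qquad g_n=w_n-x_{n+1}=\alpha_nv_n-v_{n+1}.$$
The formula for projection onto a half-space gives
$$g_n=\lambda_nF(y_n),\qquad\lambda_n=\frac{\langle F(y_n),w_n-y_n\rangle}{\|F(y_n)\|^2}>0,\qquad\langle g_n,x_{n+1}-y_n\rangle=0. \tag{8}$$

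**Lemma 3.4.** *(a) If $z\in\mathrm{SOL}$, then $\langle g_n,x_{n+1}-z\rangle\ge0$.*

*(b) If $f(z)\le f(w_n)$, then $\langle g_n,x_{n+1}-z\rangle\ge-\frac2\sigma\|g_n\|^2$.*

*Proof.* By (8) and convexity, $\langle g_n,z-x_{n+1}\rangle\le\lambda_n(f(z)-f(y_n))$. This gives (a). Convexity and (7) give
$$f(w_n)-f(y_n)\le\eta_n\|F(w_n)\|^2\le\tfrac2\sigma\langle F(y_n),w_n-y_n\rangle.$$
Since $\langle g_n,w_n-y_n\rangle=\|g_n\|^2$, (b) follows. ∎

## 4 Convergence Analysis

Assumptions 3.1 and 3.2 hold throughout this section. If the algorithm stops, then $w_n\in\mathrm{SOL}$, so we consider an infinite run. We use the energy of [3, 15],
$$\begin{aligned}\Gamma_n(z)&=\|x_n-z\|^2-\alpha_n\|x_{n-1}-z\|^2+2\alpha_n\|v_n\|^2\\&=(1-2\alpha_n)\|x_n-z\|^2+\alpha_n\|x_n-z+v_n\|^2.\end{aligned}$$
The second form shows that $\Gamma_n(z)\ge\frac15\|x_n-z\|^2$ and that, when $\alpha_n\ge1/4$,
$$c\big(\|w_n-z\|^2+\|v_n\|^2\big)\le\Gamma_n(z)\le K\big(\|w_n-z\|^2+\|v_n\|^2\big). \tag{9}$$
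As in [14], we retain the second differences in the energy inequality.

**Lemma 4.1.** *For every $z\in\mathbb R^d$,*
$$\Gamma_{n+1}(z)-\Gamma_n(z)\le(3\alpha_{n+1}-1)\|v_{n+1}\|^2-\alpha_n\|v_{n+1}-v_n\|^2-2\langle g_n,x_{n+1}-z\rangle. \tag{10}$$

*Proof.* Combine $\alpha_n\le\alpha_{n+1}$ with the identities
$$\begin{aligned}\|w_n-z\|^2&=\|x_{n+1}-z\|^2+2\langle g_n,x_{n+1}-z\rangle+\|g_n\|^2,\\ \|w_n-z\|^2&=(1+\alpha_n)\|x_n-z\|^2-\alpha_n\|x_{n-1}-z\|^2+\alpha_n(1+\alpha_n)\|v_n\|^2,\\ \|g_n\|^2&=(1-\alpha_n)\|v_{n+1}\|^2-\alpha_n(1-\alpha_n)\|v_n\|^2+\alpha_n\|v_{n+1}-v_n\|^2.\qquad∎\end{aligned}$$

**Lemma 4.2.** *Suppose $\alpha_n\ge1/4$ for all $n$. Then $p_n=w_n$ is admissible with $\ell_n=f(w_n)$, $\mu_n=K\|v_n\|^2/\sigma$ and an absolute constant $A$.*

*Proof.* Fix $a\le b$ and put $S=\sum_{n=a}^b\|v_n\|^2$. Then $\sum_{n=a}^{b-1}\|g_n\|^2\le4S$. Suppose $f(z)\le f(w_n)$ for $a\le n<b$. By Lemma 3.4(b), for these $n$,
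$$s_n(z):=\langle g_n,x_{n+1}-z\rangle+\tfrac2\sigma\|g_n\|^2\ge0.$$
Summing (10) and using (9), we find
$$\|w_b-z\|^2+\sum_{n=a}^{b-1}s_n(z)\le K\big(\|w_a-z\|^2+S/\sigma\big). \tag{11}$$
The choice $z=w_a$ gives (H1).

For (H2), put $D=w_i-w_j$. Then
$$|\langle g_n,D\rangle|=|s_n(w_j)-s_n(w_i)|\le s_n(w_i)+s_n(w_j).$$
From $v_{n+1}=\alpha_nv_n-g_n$ and $\alpha_n\le2/5$ we get
$$\sum_{n=a}^b|\langle v_n,D\rangle|\le\frac53\Big(|\langle v_a,D\rangle|+\sum_{n=a}^{b-1}|\langle g_n,D\rangle|\Big).$$
By (11) and $|\langle v_a,D\rangle|\le S+\|D\|^2$, the right side is at most
$$K\big(\|w_a-w_i\|^2+\|w_a-w_j\|^2+S/\sigma\big).$$
Since $w_{n+1}-w_n=(1+\alpha_{n+1})v_{n+1}-\alpha_nv_n$, (H2) follows. ∎

**Lemma 4.3.** *If the absolute constant $c_0$ is small enough, then $\{x_n\}$ is bounded and $\sum_n\|v_n\|^2<\infty$.*

*Proof.* Fix $z\in\mathrm{SOL}$ and write $\Gamma_n=\Gamma_n(z)$. If $\lim\alpha_n<1/3$, it suffices to sum (10). Otherwise we discard finitely many terms and assume $\alpha_n\ge1/4$. This is allowed because the condition $x_0=x_1$ has not been used. Put
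$$\tau_N=\sum_{n=1}^N\|v_n\|^2,\qquad\Sigma_N=\sum_{n=1}^{N-1}\|v_{n+1}-v_n\|^2,\qquad\Gamma_N^*=\max_{n\le N}\Gamma_n.$$
Lemmas 2.4 and 4.2, with (9), give $V(w_1,\dots,w_N)\le KB_d(\Gamma^*_N+\tau_N/\sigma)$. Since $x_n=w_n-\alpha_nv_n$ and $x_0=x_1-v_1$, there is an absolute $K_1$ with
$$V(x_0,\dots,x_N)\le K_1B_d(\Gamma^*_N+\tau_N/\sigma).$$

Let $m=\lceil2K_1B_d/\sigma\rceil$ and $N\ge m$. Split $\{1,\dots,N\}$ into consecutive blocks with between $m$ and $2m$ elements. If $\bar v$ is the mean of $v_n$ on a block $I$, then
$$\begin{aligned}\sum_{n\in I}\|v_n\|^2&=\frac1{|I|}\Big\|\sum_{n\in I}v_n\Big\|^2+\sum_{n\in I}\|v_n-\bar v\|^2\\&\le\frac1m\Big\|\sum_{n\in I}v_n\Big\|^2+4m^2\sum_{n,\,n+1\in I}\|v_{n+1}-v_n\|^2.\end{aligned}$$
Adding over the blocks gives
$$\tau_N\le\frac{V(x_0,\dots,x_N)}m+4m^2\Sigma_N\le\frac{\Gamma^*_N+\tau_N}2+4m^2\Sigma_N.$$
With $\varepsilon=1/(64m^2)$, this says $\Sigma_N/4\ge2\varepsilon(\tau_N-\Gamma^*_N)$.

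As $m\le KB_d/\sigma$, an absolute choice of $c_0$ ensures $3\alpha-1\le\varepsilon$. Summing (10) and using Lemma 3.4(a), we obtain
$$\Gamma_N\le\Gamma_1+\varepsilon\tau_N-\Sigma_N/4\le\Gamma_1+2\varepsilon\Gamma^*_N-\varepsilon\tau_N\qquad(N\ge m).$$
Hence $\Gamma^*_N\le\max\{\Gamma^*_m,\ \Gamma_1+2\varepsilon\Gamma^*_N\}$, so $\Gamma^*_N\le2\Gamma^*_m$. The same display then bounds $\tau_N$. ∎

**Theorem 4.4.** *Under Assumptions 3.1 and 3.2, Algorithm 1 either stops at a point of $\mathrm{SOL}$ or generates a sequence converging to a point of $\mathrm{SOL}$.*

*Proof.* By Lemma 4.3, $v_n\to0$ and $g_n\to0$, and the sequences $\{w_n\}$, $\{y_n\}$, $\{F(y_n)\}$ are bounded. By (7) and (8),
$$\tfrac\sigma2\eta_n\|F(w_n)\|^2\le\|g_n\|\,\|F(y_n)\|\to0.$$
Let $w_{n_k}\to p$, and suppose $F(p)\ne0$. Then $\eta_{n_k}\to0$, so the rejected trial points $w_{n_k}-\gamma^{-1}\eta_{n_k}F(w_{n_k})$ also tend to $p$. The failure of (7) at these points gives $\|F(p)\|^2\le\frac\sigma2\|F(p)\|^2$, which is impossible. Thus $p\in\mathrm{SOL}$.

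By (10) and Lemma 4.3, the nonnegative sequence $\Gamma_n(p)$ has summable positive increments, so it converges. Its limit is $0$, because $\Gamma_{n_k}(p)\to0$. Hence $x_n\to p$. ∎

**Remark 4.5.** Theorem 4.4 is the lower bound in (3). The range in Assumption 3.2 does not depend on $f$, on $\gamma$ or on the starting point.

## 5 Cycling Examples

Call $f$ *regular* if it is $C^\infty$ and strongly convex, with Lipschitz gradient. We construct regular functions on which Algorithm 1, with constant inertia and $x_0=x_1$, enters a nonconstant cycle. Such an example extends to any larger Hilbert space by adding the squared norm of the new coordinates.

The first example uses roots of unity, like the heavy-ball cycles of [8]. See also [7] for cycles of methods with fixed steps.

**Example 5.1.** *Let $\sigma\le1/10$. For some $\alpha<\frac13+4\sigma^2$ and every $\gamma$, the algorithm cycles on a regular function on $\mathbb R^2=\mathbb C$.*

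Choose an integer $N$ with $h=2\pi/N\in(4\sigma,5\sigma]$. Put $\bar\alpha=1/(1+2\cos h)$, so that $\bar\alpha\le\frac13+\frac{h^2}8<\frac13+4\sigma^2$. For $\alpha$ near $\bar\alpha$ put
$$\psi=(1+\alpha)e^{-ih}-\alpha e^{-2ih}-1,\qquad\nu=\psi/|\psi|,\qquad\delta=\operatorname{Re}\nu.$$
Then $\operatorname{Re}\psi=(1-\cos h)(\alpha/\bar\alpha-1)$. Define real $t_1,t_2$ by $\alpha t_1+t_2e^{ih}=(1-e^{ih})/\nu$, and put $t_n=|\psi|$ for $n\ge3$. Let $x_n=e^{inh}$ for $n\ge2$, and $x_0=x_1=(1+t_1\nu)x_2$. Then
$$w_n=(1+t_n\nu)x_{n+1}\qquad(n\ge1).$$

At $\alpha=\bar\alpha$ we have $\nu=-i$, $t_2=\bar\alpha t_1=\tan(h/2)$ and $t_3=2\bar\alpha\sin h$. Since $h\le1/2$, this gives $2\sigma<t_2<t_3<t_1<1$. So $w_1,\dots,w_{N+2}$ are distinct, and $1<|w_n|^2<2$. Fix smooth functions $\chi_n$ with disjoint compact supports in $\{|x|>1\}$, each equal to $1$ near the corresponding point.

Now take $\alpha$ slightly above $\bar\alpha$, so that $\delta>0$ is small, and put $y_n=\delta\nu x_{n+1}$. Choose a smooth $\phi$ that is a multiple of $t^2$ near $0$, with $\phi''\ge1/4$, $\phi'(\delta)=1/2$, and $\phi'(t)=t$ for $t\ge1$. Let
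$$f(x)=\phi(|x|)-\sum_{n=1}^{N+2}\chi_n(x)\langle y_n,x\rangle.$$
The first term has Hessian at least $\frac14I$, and the sum has Hessian $O(\delta)$. So $f$ is regular.

We have $\nabla f(w_n)=w_n-y_n$ and $\nabla f(y_n)=\frac12\nu x_{n+1}$. Thus $y_n$ is the first trial point. Condition (7) reads $t_n\ge\sigma|w_n-y_n|^2$, which holds. Finally, $x_{n+1}$ lies on the boundary of $C_n$, and $w_n-x_{n+1}$ is an outward normal. Hence $P_{C_n}(w_n)=x_{n+1}$. ∎

To reach every $\alpha>1/3$ with $\sigma$ fixed, we turn repeatedly into new dimensions. This idea comes from the examples of weak convergence without strong convergence in [10, 11]. Here inertia makes the norm grow along the way.

For the rest of the section, $1/3<\alpha\le\alpha'<1$ and $\varepsilon=3\alpha-1$. Constants may depend on $\alpha'$, but on nothing else.

**Lemma 5.2.** *For each integer $J\ge1$ there are $a_0=a_1,a_2,\dots,a_L\in\mathbb R^{J+1}$ with $\|a_1\|=1$ such that $b_n=a_n+\alpha(a_n-a_{n-1})$ and $c_n=b_n-a_{n+1}$ satisfy:*

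*(a) $\log\|a_L\|\ge cJ\varepsilon^{3/2}-1$ and $\|b_L-a_L\|\le\|a_L\|/4$;*

*(b) $\langle c_n,a_{n+1}\rangle=0$, $\langle c_n,a_k\rangle\le0$ and $\langle c_n,b_k\rangle\le0$ for $1\le n<k\le L$;*

*(c) $\sum_{n=1}^{L-1}|\langle c_n,a_1\rangle|\le K$.*

*Proof.* Take orthonormal $e_0,\dots,e_J$, and put $\bar e_0=e_0$, $\bar e_j=(\bar e_{j-1}+e_j)/\sqrt2$. Let arc $j$ be
$$\{\cos\vartheta\,\bar e_{j-1}+\sin\vartheta\,e_j:\ 0\le\vartheta\le\pi/4\}.$$
Let $k_0=\lceil2/(1-\alpha')\rceil$, and let $M$ be a large integer. Divide each arc into $2M$ pieces with lengths proportional to
$$k_0+1,\dots,k_0+M,\ k_0+M,\dots,k_0+1.$$
List the division points as $u_1=e_0,\dots,u_L=\bar e_J$, and put $u_0=u_1$. The angle $h_n$ between $u_{n-1}$ and $u_n$ satisfies
$$h_n=O(M^{-1}),\qquad h_{n+1}-h_n=O(M^{-2}),\qquad h_{n+1}\ge\tfrac{1+\alpha}2h_n. \tag{12}$$
Define $a_n=r_nu_n$ by $r_0=r_1=1$ and $r_{n+1}=\langle b_n,u_{n+1}\rangle$. Then $c_n\perp u_{n+1}$.

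(a) We have $\langle u_{n-1},u_{n+1}\rangle=\cos(h_n+h_{n+1})+O(M^{-4})$. The error occurs only where two arcs meet, and there both angles are $O(M^{-2})$. The numbers $\xi_n=r_n/r_{n-1}-1$ satisfy $\xi_1=0$ and
$$1+\xi_{n+1}=(1+\alpha)\cos h_{n+1}-\frac{\alpha\langle u_{n-1},u_{n+1}\rangle}{1+\xi_n}.$$
For large $M$, induction gives $\xi_n=O(M^{-2})$. So $r_n>0$ and $\|a_n-a_{n-1}\|=O(r_n/M)$, which proves the second part of (a). Expanding with (12), we find
$$\xi_{n+1}-\alpha\xi_n=\tfrac\varepsilon2h_{n+1}^2+\alpha(h_n^2-h_{n+1}^2)+O(M^{-4}).$$
On each arc, $\sum h_n^2\ge(\pi/4)^2/(2M)$. Summation therefore gives
$$\log r_L\ge J(c\varepsilon M^{-1}-KM^{-3})-KM^{-2}.$$
Take $M=\lceil K_2\varepsilon^{-1/2}\rceil$ with $K_2$ large. This proves (a).

(b) Let $u_n,u_{n+1}$ lie on arc $j$, and let $T$ be the forward unit tangent of this arc at $u_{n+1}$. By (12), for large $M$,
$$\langle c_n,T\rangle\le-(1+\alpha)r_n\sin h_{n+1}+\alpha r_{n-1}(h_n+h_{n+1})<0.$$
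For $k>n$, both $a_k$ and $b_k$ lie in $U_j=\operatorname{span}\{\bar e_{j-1},e_j,\dots,e_J\}$. The vector $c_n$ is orthogonal to $u_{n+1}$ and to $e_{j+1},\dots,e_J$. So its projection onto $U_j$ is a negative multiple of $T$, and it suffices to prove $\langle T,a_k\rangle\ge0$ and $\langle T,b_k\rangle\ge0$.

Let $u_{k-1},u_k$ lie on arc $i\ge j$. In the plane of that arc, $b_k$ is ahead of $a_k$ by an angle $O(1/M)$. If $i=j$, both inequalities follow at once. If $i>j$, both vectors have a positive $\bar e_{i-1}$-coordinate, while
$$\langle T,e_i\rangle=0,\qquad\langle T,\bar e_{i-1}\rangle=2^{-(i-1-j)/2}\langle T,\bar e_j\rangle\ge0.$$

(c) With $n,j$ as in (b), we have $\|c_n\|\le Kr_n/M\le Ke^{Kj/M}/M$. For $j\ge2$, $c_n$ lies in $U_{j-1}$, and the projection of $a_1=e_0$ onto $U_{j-1}$ has norm $2^{-(j-2)/2}$. The sum in (c) is thus at most $K\sum_je^{Kj/M}2^{-j/2}$, which is bounded for large $M$. ∎

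**Theorem 5.3.** *For all $\sigma,\gamma\in(0,1)$ and $\alpha\in(1/3,\alpha']$, there is a regular function on $\mathbb R^d$, with $d\le K(\alpha-1/3)^{-3/2}$, on which Algorithm 1 with $\alpha_n\equiv\alpha$ has a nonconstant periodic orbit.*

*Proof.* **Step 1: an ordered family of half-spaces.** Take the sequence of Lemma 5.2. Put $\pi_n=|\langle c_n,a_1\rangle|+1/L$, $\zeta_0=\zeta_1=0$, and
$$\zeta_n'=\zeta_n+\alpha(\zeta_n-\zeta_{n-1}),\qquad\zeta_{n+1}=\zeta_n'+\pi_n.$$
By (c), $0<\zeta_2<\zeta_2'<\dots<\zeta_L<\zeta_L'\le Z$ for a constant $Z$. Let $N=L+1$, $B=5(Z+1)$ and $\lambda=\alpha/(1+2\alpha)\in(1/5,1/3)$. In $\mathbb R^{J+1}\times\mathbb R$ define
$$X_n=(a_n,\zeta_n)\quad(0\le n\le L),\qquad X_N=(a_L/2,B),\qquad X_{N+1}=\lambda X_N+(1-\lambda)X_1.$$
For $1\le n\le N$ put
$$W_n=X_n+\alpha(X_n-X_{n-1}),\qquad G_n=W_n-X_{n+1},\qquad\mathcal P_n=\{W_n,X_{n+1}\}.$$
Each $G_n$ has a nonzero last coordinate. We claim that, if $\|a_L\|$ exceeds a suitable constant,
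$$\langle G_n,z-X_{n+1}\rangle<0\qquad(z\in\mathcal P_k,\ 1\le n<k\le N), \tag{13}$$
$$\langle X_N-X_1,z-X_1\rangle>0\qquad(z\in\{X_2,\dots,X_{N+1},W_2,\dots,W_N\}). \tag{14}$$

Let $n<L$ and $z=(z',\zeta)$. The left side of (13) equals $\langle c_n,z'\rangle-\pi_n(\zeta-\zeta_{n+1})$. For $z=X_{N+1}$ we have $\langle c_n,z'\rangle<\pi_n$ and $\zeta\ge Z+1$. For the other $z$, (b) gives $\langle c_n,z'\rangle\le0$, and $\zeta>\zeta_{n+1}$. In both cases (13) follows.

Let $n=L$. Both vectors $z-X_N$ have the form $(-sa_L,0)+O(1)$ with $s\ge1/6$. Also $G_L=(b_L-a_L/2,0)+O(1)$ and $\langle b_L-a_L/2,a_L\rangle\ge\|a_L\|^2/4$. So (13) holds for large $\|a_L\|$.

For (14), note that $\langle G_n,X_N-X_1\rangle<\pi_n(1-B)<0$ for $n<L$. Since $X_{n+1}-X_n=\alpha(X_n-X_{n-1})-G_n$, induction gives
$$\langle X_{n+1}-X_n,X_N-X_1\rangle>0\qquad(1\le n<L).$$
This covers $X_n$ and $W_n$ for $2\le n\le L$. The points $X_N,W_N,X_{N+1}$ have the form $(sa_L,0)+O(1)$ with $s\ge c$, so they satisfy (14) for large $\|a_L\|$.

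By (a), the claim holds with $J=\lceil K\varepsilon^{-3/2}\rceil$. We take $d=J+2$.

**Step 2: closing the orbit.** For small $\tau>0$ put $p=X_1-\tau(X_N-X_1)$. Redefine $X_0=p$ and $X_{N+1}=\lambda X_N+(1-\lambda)p$, and update $W_1,G_1,G_N$ accordingly. The intended orbit is
$$p,\ p,\ X_1,\dots,X_{N+1},\ p,\ p,\ X_1,\dots \tag{15}$$
Because $(1+2\alpha)\lambda=\alpha$, the pairs $(X_N,X_{N+1})$ and $(X_{N+1},p)$ have the same extrapolated point
$$W_0:=p-\alpha\lambda(X_N-p).$$
So it suffices to find $f$ for which steps 3 and 4 of the algorithm map
$$W_0\mapsto p,\qquad p\mapsto X_1,\qquad W_n\mapsto X_{n+1}\quad(1\le n\le N). \tag{16}$$

Put $G_0=W_0-p$ and $\mathcal P_0=\{W_0,p,X_1\}$. Then $G_0$ is a negative multiple of $X_N-X_1$, and $p=X_1+\omega G_0$ with $\omega=\tau/(\alpha\lambda(1+\tau))$. We use $\omega$ as the parameter in place of $\tau$.

For small $\omega>0$, (13) persists by continuity. It now holds for $n=0$ as well, by (14) and $W_1=X_1+\alpha\tau(X_N-X_1)$. Fix such a value $\omega=\gamma^l$, with $l\in\mathbb N$ and $\omega<\gamma^{-1}-1$. Put
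$$s_0=\tfrac12\min\{\gamma^{-1}-1-\omega,\ \omega(\gamma^{-1}-1)\}>0.$$

**Step 3: the function.** We use a maximum of pieces with widely separated slopes, in the manner of Afriat [1]. Choose $\delta>0$ so small that the left sides of (13), including those with $n=0$, are below $-\delta$, and
$$2\delta/s_0<\tfrac\sigma4\|G_n\|^2\qquad(0\le n\le N). \tag{17}$$
For $\kappa\ge0$ and numbers $S_n=\gamma^{-m_n}$ with $m_n\in\mathbb N$, let
$$\varphi_n(z)=S_n\big(\langle G_n,z-X_{n+1}\rangle+\delta\big)+\tfrac\kappa2\|z-W_n\|^2\quad(0\le n\le N),\qquad\varphi_{N+1}(z)=\tfrac\kappa2\|z\|^2.$$

First let $\kappa=0$. On $\mathcal P_k$ we have $\varphi_k\ge S_k\delta$, and $\varphi_n<0$ for $n<k$. Choose $S_N,S_{N-1},\dots,S_0$ in turn, each sufficiently large. Then $\varphi_k$ is strictly the largest piece on $\mathcal P_k$, for every $0\le k\le N$.

Now take $\kappa>0$ small, and replace $\omega$ by $\gamma^l(1-\kappa/S_0)$. All the strict inequalities persist. Let $f$ be the convolution of $\max_n\varphi_n$ with a symmetric mollifier of small support. This maximum is $\frac\kappa2\|z\|^2$ plus a maximum of finitely many affine functions, so $f$ is regular. Moreover,
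$$f\ge0,\qquad f(X_{n+1})\le2S_n\delta,\qquad\nabla f=\nabla\varphi_n\ \text{ on }\mathcal P_n.$$
In particular, $\nabla f(W_n)=S_nG_n$ and $\nabla f(p)=(S_0-\kappa)G_0$. At each point of $\mathcal P_n$ the gradient is $SG_n$ for some $S\in[S_n/2,S_n]$.

**Step 4: the line search.** From $W_n$ the step $\gamma^{m_n}$ reaches the target in (16), and from $p$ the step $\gamma^{m_0+l}$ does so. These steps satisfy (7), since the two gradients involved point the same way and the ratio of their lengths is at least $1/2$.

Every larger trial step reaches a point $z=X_{n+1}-sG_n$ with $s\ge s_0$, where $n=0$ for the step from $p$. By convexity and (17),
$$\langle\nabla f(z),G_n\rangle\le\frac{f(X_{n+1})-f(z)}s<\frac\sigma4S_n\|G_n\|^2.$$
So (7) fails at $z$, and the search selects the target $y$ in (16). As $\nabla f(y)$ is a positive multiple of $w-y$, the projection step also returns $y$. Thus the algorithm started at $x_0=x_1=p$ produces (15). ∎

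**Remark 5.4.** (a) Example 5.1 and Theorem 5.3, with $\alpha'=1/2$, give the upper bound in (3). The cases $\sigma>1/10$ and bounded $d$ are absorbed into $K$, because $\alpha^*\le1$.

(b) In every infinite-dimensional Hilbert space, the algorithm can cycle on a regular function for each $\alpha\in(1/3,1)$ and all $\sigma,\gamma$.

(c) Along (15), $w_n-x_{n+1}=\lambda_n\nabla f(x_{n+1})$ with $\lambda_n>0$ periodic. So (15) is also a cycle of the inertial proximal method [3], with step-sizes bounded above and away from zero.

## 6 Final Remarks

For convex minimization, the inertial projection method of [15] converges beyond $1/3$ in each finite dimension, but no larger bound works in all dimensions at once. For fixed $d\ge2$ the gain has exact order $\sigma^2$. For fixed $\sigma$ it decays polynomially in $d$.

We have not determined the exponent of $d$, which (3) places between $2/3$ and $4$. The constant $c_0$ given by the proof is very small, so Theorem 4.4 is not a practical tuning rule. Feasible sets that are not affine are not covered, since Lemma 3.4(b) uses the unconstrained form of the line search.
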